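# A SHORT CONVERGENCE PROOF FOR THE MULTIDIMENSIONAL FILTER ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Gould, Leyffer, and Toint for their filter-trust-region algorithm for nonlinear equations and nonlinear least-squares. For twice continuously differentiable residuals, bounded iterates, and first-order exact models of uniformly bounded curvature, the gradient of the merit function $f$ tends to zero, and so do the residuals if infinitely many entries are added to the filter. The main simplification is that $f-\sigma\|\nabla f\|^2$, for a suitable $\sigma>0$, cannot increase at an iteration that leaves the filter unchanged. No bound on the steps that leave the trust region is needed. Examples show that the curvature bound, which the original analysis uses without listing it as an assumption, cannot be omitted.

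**Key words.** nonlinear equations, nonlinear least-squares, filter methods, trust-region algorithms, global convergence

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

We are concerned with the system

$$c(x)=0, \tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^m$ is smooth. Given index sets $\mathcal I_1,\dots,\mathcal I_p$ whose union is $\{1,\dots,m\}$, let $\theta(x)\in\mathbb R^p$ have components $\theta_j(x)=\|c_{\mathcal I_j}(x)\|$, where $\|\cdot\|$ is the Euclidean norm. The associated least-squares merit function is

$$f(x)=\tfrac12\|\theta(x)\|^2=\tfrac12\sum_{j=1}^p\sum_{i\in\mathcal I_j}c_i(x)^2. \tag{1.2}$$

Gould, Leyffer, and Toint [5] minimize $f$ by a trust-region method in which a step may also be accepted by a $p$-dimensional version of the filter of Fletcher and Leyffer [4]. Their main result [5, Theorems 3.4 and 3.5] states that $\liminf\|\nabla f(x_k)\|=0$, that $c(x_k)\to0$ if the filter receives infinitely many entries, and that $\nabla f(x_k)\to0$ if the steps are eventually bounded by a fixed multiple of the trust-region radius. Related algorithms for unconstrained minimization are studied by Gould, Sainvitu, and Toint [6] and by Fatemi and Mahdavi-Amiri [3].

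When the filter receives only finitely many entries, the proof in [5] distinguishes several cases, reduces each to the basic trust-region method, and quotes the theory of Conn, Gould, and Toint [2, Chapter 6]. The most delicate part of that theory is the passage from a limit inferior to a limit, for which there are two standard arguments. That of Thomas [13] (see [2, Theorem 6.4.6]) builds two interlaced subsequences, on which the gradient is respectively large and small, and sums the steps between them. That of Shultz, Schnabel, and Byrd [12] (see Nocedal and Wright [7, Theorem 4.6]) follows the iterates until they first leave a suitable ball, sums the decreases along the way, and separates two cases. These remain the proofs of reference; see Rieussec and Bastin [11, Theorem 2.4].

We replace them by a one-step inequality. Outside the iterations that enlarge the filter, both $f$ and

$$\phi(x)=f(x)-\sigma\|\nabla f(x)\|^2 \tag{1.3}$$

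are nonincreasing along the iterates, for a suitable $\sigma>0$. If the filter is enlarged finitely often, the gradient norms therefore converge, and one only has to rule out a positive limit. The whole proof consists of three short lemmas and uses nothing beyond compactness and Taylor's theorem. It gives all three conclusions above, the last without the condition on the steps. We work under the assumptions of [5], together with a uniform bound on the curvature of the models. Such a bound is also used in [5], where it is presented as a consequence of the other assumptions. We list it separately because the theorem is false without it.

Two of the three lemmas rest on known ideas. The separation of filter entries in Lemma 3.1 is the mechanism of [5, Lemma 3.1], and Lemma 3.3 is the classical radius argument (see Powell [9] and [2, section 6.4]). The plan of first showing that $\|\nabla f(x_k)\|^2$ converges, and then identifying its limit, is used by Bottou [1] for stochastic gradient methods. Expressions of the form (1.3) occur in Lyapunov functions for accelerated methods on convex problems (see Park, Park, and Ryu [8]). We are not aware of an earlier use of the monotonicity of (1.3) for trust-region methods, which is the content of Lemma 3.2.

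Section 2 recalls the algorithm, and section 3 contains the proof. The curvature bound is examined in section 4, and section 5 gives some final comments.

## 2. Filter, trial step, and algorithm.

### 2.1. The filter.

The filter is a finite list of vectors in $\mathbb R^p$. We say that a vector $v$ *passes the test against* $u$ if

$$v_j<u_j-\gamma_\theta\,\delta(u,v)\quad\text{for some } j\in\{1,\dots,p\}. \tag{2.1}$$

Here $\gamma_\theta\in(0,1/\sqrt p)$, and the margin $\delta(u,v)$ is chosen once and for all among

$$\|u\|,\qquad \|v\|,\qquad \min[\|u\|,\|v\|]. \tag{2.2}$$

A point $x$ is *acceptable for the filter* if $\theta(x)$ passes the test against every entry.

An entry $u$ may be removed when the filter contains another entry $w$ such that, for all $j$,

$$w_j-\gamma_\theta\|w\|\le u_j-\gamma_\theta\|u\|,\qquad w_j\le u_j,\qquad\text{or}\qquad w_j\le u_j-\gamma_\theta\|u\|,$$

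for the three margins respectively. In each case $w_j-\gamma_\theta\delta(w,v)\le u_j-\gamma_\theta\delta(u,v)$ for all $j$ and $v$, so a vector that passes the test against $w$ also passes it against $u$. Removals thus leave the set of acceptable points unchanged, and we may assume that no entry is ever removed.

### 2.2. The trial step.

At the iterate $x_k$ we have a model $m_k$ of $f$, with $g_k=\nabla m_k(x_k)$, and a trust region $\mathcal B_k=\{x_k+s : \|s\|_k\le\Delta_k\}$. The norms $\|\cdot\|_k$ are uniformly equivalent to the Euclidean norm, so there is a $\nu\ge1$ with $\|s\|\le\nu\|s\|_k$ for all $s$ and $k$. The trial point $x_k^+=x_k+s_k$ must satisfy

$$m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm mdc}\|g_k\|\min\left[\frac{\|g_k\|}{\beta_k},\Delta_k\right], \tag{2.3}$$

where $\kappa_{\rm mdc}\in(0,1)$ and $\beta_k>0$ is an upper bound on $\|\nabla^2m_k\|$. (We only need this bound to be valid on $\mathcal B_k$.) The condition

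$$\|s_k\|_k\le\Delta_k \tag{2.4}$$

is imposed only after a rejected step.

### 2.3. The algorithm.

The method below is Algorithm 2.1 of [5], with the two tests of Step 4 listed in the opposite order. This changes neither the iterates nor the filter, but it shows that there are just three kinds of iteration.

> **Algorithm 2.1. Filter-Trust-Region Algorithm.**
>
> **Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, $0<\gamma_0\le\gamma_1<1\le\gamma_2$, and $0<\eta_1<\eta_2<1$. Start with $k=0$ and an empty filter.
>
> **Step 1: Termination.** Stop if $\nabla f(x_k)=0$ (in particular if $\theta(x_k)=0$).
>
> **Step 2: Trial step.** Find $s_k$ satisfying (2.3), and also (2.4) if the previous iteration was null.
>
> **Step 3: Ratio.** Evaluate
> $$\rho_k=\frac{f(x_k)-f(x_k^+)}{m_k(x_k)-m_k(x_k^+)}.$$
>
> **Step 4: Acceptance.**
> - *Descent iteration.* If (2.4) holds and $\rho_k\ge\eta_1$, set $x_{k+1}=x_k^+$.
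> - *Filter iteration.* Otherwise, if $x_k^+$ is acceptable for the filter, set $x_{k+1}=x_k^+$ and add $\theta(x_{k+1})$ to the filter.
> - *Null iteration.* Otherwise, set $x_{k+1}=x_k$.
>
> **Step 5: Radius.** If (2.4) fails, keep $\Delta_{k+1}=\Delta_k$. If it holds, pick
> $$\Delta_{k+1}\in\begin{cases}[\gamma_0\Delta_k,\gamma_1\Delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_1\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k\ge\eta_2.\end{cases}$$
> Return to Step 1 with $k+1$ in place of $k$.

## 3. Global convergence.

Our assumptions are as follows.

- **A1:** $c$ is twice continuously differentiable on $\mathbb R^n$.
- **A2:** The sequence $\{x_k\}$ is bounded.
- **A3:** Each $m_k$ is twice differentiable on $\mathbb R^n$.
- **A4:** $m_k(x_k)=f(x_k)$ and $g_k=\nabla f(x_k)$ for all $k$.
- **A5:** The sequence $\{\beta_k\}$ is bounded.

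The first four are those of [5]. The fifth is the uniform bound on the model Hessians that is expressed there by (3.1); we return to it in section 4.

In the three lemmas we suppose that the algorithm does not stop. Then $g_k\ne0$ for all $k$, the denominator of $\rho_k$ is positive by (2.3), and $f$ can increase only at a filter iteration.

We begin with the case where there are infinitely many of these.

**LEMMA 3.1.** *Suppose that A1–A4 hold and that there are infinitely many filter iterations. Then $c(x_k)\to0$ and $g_k\to0$.*

*Proof.* Let $u^1,u^2,\dots$ be the vectors added to the filter. Each has passed the test against all the earlier ones, so (2.1) and (2.2) give

$$\|u^i-u^\ell\|\ge\gamma_\theta\min[\|u^i\|,\|u^\ell\|]\qquad(i<\ell).$$

If $u$ is a limit point of this bounded sequence, letting $i<\ell$ tend to infinity along a subsequence converging to $u$ yields $0\ge\gamma_\theta\|u\|$. Hence $u^i\to0$. Since only filter iterations can increase $f$, we have $f(x_k)\le\frac12\|u^i\|^2$, where $u^i$ is the last vector added before iteration $k$. Thus $f(x_k)\to0$, and so $c(x_k)\to0$ by (1.2). Finally, $g_k=\sum_j\sum_{i\in\mathcal I_j}c_i(x_k)\nabla c_i(x_k)\to0$, because the $\nabla c_i(x_k)$ are bounded. □

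For the other case we fix two constants. Let $\Omega$ be a closed ball containing every point within distance one of an iterate, and put

$$L=\nu^2\max\Big[\sup_k\beta_k,\ \max_{x\in\Omega}\|\nabla^2f(x)\|\Big],\qquad \sigma=\frac{\eta_1\kappa_{\rm mdc}}{2L}.$$

The constant $L$ is finite by A1, A2, and A5. Since $\beta_k\le L$, condition (2.3) shows that every descent iteration satisfies

$$f(x_k)-f(x_{k+1})\ge\eta_1\kappa_{\rm mdc}\|g_k\|\min\left[\frac{\|g_k\|}{L},\Delta_k\right]. \tag{3.1}$$

The next lemma is the heart of the proof.

**LEMMA 3.2.** *Suppose that A1–A5 hold and that there are finitely many filter iterations. Then $\{\|g_k\|\}$ converges.*

*Proof.* At a descent iteration $\|x_{k+1}-x_k\|\le\nu\Delta_k$, so the mean value inequality on $\Omega$ gives $\|g_{k+1}-g_k\|\le L\Delta_k$. The difference $\|g_k\|-\|g_{k+1}\|$ is therefore at most $\min[\|g_k\|,L\Delta_k]$. Using (3.1) and then $2a(a-b)\ge a^2-b^2$, we obtain

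$$f(x_k)-f(x_{k+1})\ \ge\ 2\sigma\|g_k\|\big(\|g_k\|-\|g_{k+1}\|\big)\ \ge\ \sigma\big(\|g_k\|^2-\|g_{k+1}\|^2\big). \tag{3.2}$$

In the notation (1.3), this says that $\phi(x_{k+1})\le\phi(x_k)$. A null iteration does not move the iterate. After the last filter iteration, the bounded sequences $\{f(x_k)\}$ and $\{\phi(x_k)\}$ are thus nonincreasing. Both converge, and so does their difference $\sigma\|g_k\|^2$. □

It remains to exclude a positive limit.

**LEMMA 3.3.** *Suppose that A1–A5 hold and that there are finitely many filter iterations. Then $\inf_k\|g_k\|=0$.*

*Proof.* Assume that $\|g_k\|\ge\epsilon>0$ for all $k$, and let $\Delta_*=\min[1/\nu,\ (1-\eta_2)\kappa_{\rm mdc}\epsilon/L]$. If (2.4) holds and $\Delta_k\le\Delta_*$, the segment from $x_k$ to $x_k^+$ lies in $\Omega\cap\mathcal B_k$, where $\|\nabla^2(f-m_k)\|\le2L/\nu^2$. Taylor's theorem, A4, and (2.3) then give

$$|1-\rho_k|=\frac{|f(x_k^+)-m_k(x_k^+)|}{m_k(x_k)-m_k(x_k^+)}\le\frac{L\Delta_k^2}{\kappa_{\rm mdc}\,\epsilon\,\Delta_k}\le1-\eta_2,$$

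so that $\rho_k\ge\eta_2$. Step 5 can therefore reduce the radius only when $\Delta_k>\Delta_*$, whence

$$\Delta_k\ge\min[\Delta_0,\gamma_0\Delta_*]>0\quad\text{for all }k. \tag{3.3}$$

By (3.1) and (3.3), each descent iteration lowers $f$ by at least a fixed positive amount. As $f$ is nonnegative and eventually nonincreasing, there are finitely many descent iterations, and all iterations are eventually null. But a null iteration that follows another one satisfies (2.4), hence has $\rho_k<\eta_1$ and $\Delta_{k+1}\le\gamma_1\Delta_k$. Thus $\Delta_k\to0$, which contradicts (3.3). □

The convergence theorem follows at once.

**THEOREM 3.4.** *Suppose that A1–A5 hold. Then either Algorithm 2.1 stops at an iterate with $\nabla f(x_k)=0$, or*

$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0.$$

*If infinitely many vectors are added to the filter, then also $\lim_{k\to\infty}\|c(x_k)\|=0$.*

*Proof.* Suppose that the algorithm does not stop. If there are infinitely many filter iterations, Lemma 3.1 gives both limits. Otherwise the positive numbers $\|g_k\|$ converge by Lemma 3.2 and have infimum zero by Lemma 3.3, so their limit is zero. □

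This contains the conclusions of both Theorem 3.4 and Theorem 3.5 of [5]. The extra hypothesis of the latter, that $\|s_k\|_k\le\kappa_\Delta\Delta_k$ for some $\kappa_\Delta\geq 1$ and all large $k$, has not been used. The reason is visible in Step 4: a step that leaves the trust region can be accepted only at a filter iteration, and the proof never needs the length of such a step.

## 4. The curvature bound.

In [5, (3.1)], a uniform bound for $\|\nabla^2m_k\|$ on the convex hull of the iterates is said to follow from A1–A3. Those assumptions, however, do not relate the models of different iterations. The two examples below show that the bound has to be assumed, and that it has to cover the trust regions, as it does in the theory quoted in [5]. For quadratic models the question of the domain does not arise. In both examples $n=m=p=1$, $c(x)=x$, $f(x)=\frac12x^2$, $\|\cdot\|_k=|\cdot|$, and $\kappa_{\rm mdc}=\frac12$, and A1–A4 hold.

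### 4.1. Unbounded curvature.

Take $x_0=1$, $\Delta_k=1$, $\beta_k=(k+2)^2$, and

$$m_k(x_k+s)=f(x_k)+x_ks+\tfrac12\beta_ks^2,\qquad s_k=-x_k/\beta_k.$$

Then (2.3) holds with equality, (2.4) holds, and $\rho_k=2-1/\beta_k>1$. Every iteration is a descent iteration, and the radius may be kept at one. By induction,

$$\nabla f(x_k)=x_k=\frac{k+2}{2k+2}\longrightarrow\frac12.$$

Without A5, even the statement on the limit inferior therefore fails. The need to limit the growth of the model Hessians is well known for ordinary trust-region methods; see Powell [10] and [11].

### 4.2. A bound on the convex hull only.

Take $x_0=-2$, $\Delta_0=1$, $m_0=f$, and $s_0=3$, and use the value $\beta_k=1$ in (2.3) throughout. The first step satisfies (2.3) and leaves the trust region, so $x_1=1$, $\Delta_1=1$, and the value $1$ enters the filter. For $k\ge1$, let

$$m_k(x)=f(x)-2\Delta_k^{-2}\max[0,x-1]^3,\qquad s_k=\Delta_k.$$

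If $x_k=1$ and $\Delta_k\le1$, the model decrease is $\Delta_k-\frac12\Delta_k^2\ge\frac12\Delta_k$, so (2.3) holds. However, $\rho_k<0$ and the trial point $1+\Delta_k$ is not acceptable for the filter. All these iterations are thus null, and $\nabla f(x_k)=1$ for every $k\ge1$. Yet each model has second derivative $1$ on $[-2,1]$, the convex hull of the iterates.

## 5. Further comments.

We have proved the convergence theorem of [5], under A1–A5, without quoting any result on filter or trust-region methods. The subsequence and first-exit constructions of the standard proofs are replaced by the single line (3.2). Finitely and infinitely many successful iterations need no separate treatment, and neither do finitely and infinitely many acceptable trial points.

The monotonicity of $\phi$ also gives an estimate. Suppose that the algorithm does not stop and has finitely many filter iterations, and let $f_*=\lim f(x_k)$. Then $\phi(x_k)$ eventually decreases to $f_*$, so that

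$$\|\nabla f(x_k)\|^2\le\frac{2L}{\eta_1\kappa_{\rm mdc}}\,\big(f(x_k)-f_*\big)$$

at every iteration after the last filter iteration. The argument in [7, Theorem 4.6] reaches a bound of this type by summing over many iterations.

Finally, Lemmas 3.2 and 3.3 use the least-squares form of $f$ only to know that $f$ is twice continuously differentiable and bounded below. Under the corresponding assumptions, they therefore also give a short proof that $\nabla f(x_k)\to0$ for the ordinary trust-region method, in which every iteration is a descent or a null iteration.
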